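# Rate optimality of check-loss validation among model-by-model selection criteria in quantile regression

Claude

*Autonomous unpublished manuscript*

**Keywords:** Check loss; Cross-validation; High-dimensional quantile regression; Minimax lower bound; Model selection

## Abstract

Cross-validation and information criteria score each model using the response and that model's own covariates. We determine, up to constants, the best worst-case performance of all such criteria in two quantile regression problems. The first is a linear model with at most $s$ relevant variables among $p\ge\max(n,s^3)$ arbitrary covariates. The response lies in $[0,1]$, with conditional density between $a\le1/2$ and $b\ge2$, and under-specified models of size at most $s$ have conditional coverage error at least a small number $\Delta$. Every criterion then needs a sample size of order
$$s\log p\cdot\min\{b/(a\Delta^2),\,b^2/\Delta^4\}$$
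to find the true model. Check-loss validation, with a tolerance depending on $\Delta$ and $b$, attains this order. Comparing residual signs across models needs only order $s\log p/\Delta^2$, so the dependence on the density bounds is a cost of scoring models separately. The second problem is selection among fixed candidates, one of which is correct, without distributional assumptions. For every nonnegative integrated loss, the check loss on a suitably transformed scale is minimax among all criteria, up to a factor depending only on the quantile level.

## 1. Introduction

In mean regression, Shao (1993) proved that cross-validation (CV) with squared error selects the true linear model when almost all observations are used for validation. Yang (2007) and Feng and Yu (2019) extended this theory to general procedures and to high dimensions. At a quantile level $q$, squared error is replaced by the check loss $\rho_q(u)=(q-1\{u<0\})u$ of Koenker and Bassett (1978). Kim et al. (2025) sought theoretical support for this validation function. They studied its selection consistency under upper and lower bounds on the conditional densities, and left the case $p>n$ open. Related sufficient conditions are known for expectile validation (Bousselmi and Ciuperca, 2026) and for a quantile information criterion (Lee et al., 2014).

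Consistency does not show that the check loss is the right choice. It is dominated by the observations with the largest spread, and alternatives have been proposed, including modified losses (Jung et al., 2021) and estimated coverage errors (Braun et al., 2025; Zhou et al., 2026). The classical argument for it is due to Thomson (1979); see also Gneiting (2011). Under regularity conditions, a loss whose expectation is always minimized at the quantile is equivalent to a check loss on a transformed scale. That theorem says nothing about sample size, or about criteria that are not averages of a loss.

The main contribution of this paper is a lower bound for every criterion that scores models one at a time, however nonlinear or adaptive it is. We use it in two settings.

Theorem 2.3 treats sparse linear models with a bounded response, arbitrary covariates and $p\ge\max(n,s^3)$, under density bounds and a separation condition. Check-loss validation with a suitable tolerance has the smallest worst-case sample size of any criterion, up to a constant. This sample size can exceed that of an unrestricted procedure by an arbitrarily large factor, so an ordinary information bound cannot give the result.

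Theorem 3.3 treats a finite list of candidates containing a true conditional quantile, with no distributional restrictions. Whatever nonnegative integrated loss is used to judge the selection, a transformed check loss is minimax among all criteria up to a constant. This is a finite-sample counterpart of Thomson's theorem that does not assume additivity.

It is known that pairwise tests can succeed where particular criteria fail (Yatracos, 1985; Birgé, 2006; Li et al., 2026). We know of no earlier lower bound for all criteria in quantile regression. Our upper bounds use standard arguments. The lower bounds rest on a statistical form of Condorcet's paradox, in the spirit of Steinhaus and Trybuła (1959).

## 2. Variable selection in quantile regression

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(x,y)\in\mathbb R^p\times\mathbb R$, where $n,p\ge2$. Write $F(\cdot\mid x)$ for the conditional distribution function of $y$. Fix $q\in(0,1)$ and put $\bar q=\min(q,1-q)$. The conditional coverage error of a function $g$ is
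$$L(g)=E\,|F(g(x)\mid x)-q|.$$
This measure does not depend on the scale of the response.

Throughout this section,
$$s\ge1,\qquad 0\le a\le 1/2,\qquad b\ge2,\qquad 0<\Delta\le\bar q/300 .$$
Let $\mathcal P$ be the class of distributions satisfying the following conditions.

- **(C1)** $y\in[0,1]$, and its conditional density lies between $a$ and $b$ on $[0,1]$.
- **(C2)** $F(x^\top\beta_q\mid x)=q$ almost surely, where the support $M^*$ of $\beta_q$ has at most $s$ elements.
- **(C3)** $L(x^\top\beta)\ge\Delta$ whenever the support of $\beta$ has at most $s$ elements and does not contain $M^*$.

Condition (C1) is a quantitative version of the usual density condition, imposed on the whole range of $y$. Condition (C3) separates the under-specified models from the truth and makes $M^*$ unique. No moment or eigenvalue condition is placed on $x$. Define
$$I=\max\{a\Delta^2/b,\ \Delta^4/b^2\},\qquad d=\max(n,p)+1 .$$
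The letters $c,C$ denote positive absolute constants, and $c_q,C_q$ denote positive constants depending only on $q$.

A **criterion** is any measurable real-valued function $S(M,X_M,Y)$ of a model $M\subset\{1,\dots,p\}$, its $n\times|M|$ design matrix and the response vector. It may depend on $q,s,a,b,\Delta$ and on external randomness, such as random folds. Ties are broken by a fixed ordering of the models. A procedure $\hat M$ is **criterion-based** if it minimizes a criterion among the models of size $|\hat M|$. The size itself may be chosen from the full data in any way.

This definition covers CV of submodels with any fitting method, validation function, split ratio and number of splits. It also covers information criteria and marginal likelihoods computed from $(X_M,Y)$.

We compare these procedures with the validation set approach. Use $\lceil n/2\rceil$ observations for construction and the remaining set $\mathcal V$ for validation. For each $|M|\le s$, fit ordinary linear quantile regression on the construction set. Take a basic solution, that is, the minimum-norm interpolant of at most $|M|$ observations. Such a solution exists by Theorem 3.1 of Koenker and Bassett (1978), applied to a basis of the column space. Let $\hat g_M$ be the fitted function truncated to $[0,1]$, and put
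$$CVS(M)=\frac1{|\mathcal V|}\sum_{i\in\mathcal V}\rho_q\{y_i-\hat g_M(x_i)\}.$$

Among the models whose score is within $\lambda=\Delta^2/(8b)$ of the minimum, keep those of smallest size. Let $\hat M_{CV}$ be the one with the lowest score. The tolerance removes over-specified models, as in the one-standard-error rule of Breiman et al. (1984). This procedure is criterion-based, and Lemma 2.1 bounds its error.

**Lemma 2.1.** *Under (C1)–(C3),*
$$P(\hat M_{CV}\ne M^*)\le4d^{\,s}\exp(-nI/10^4).$$
*If $|M^*|=s$, the same bound holds for the minimizer of $CVS$ without a tolerance.*

Lemma 2.2 shows that no criterion has an exponent of larger order.

**Lemma 2.2.** *Suppose $p\ge s^3$. For every criterion-based procedure $\hat M$, there is a distribution in $\mathcal P$ with $|M^*|=s$ such that*
$$P(\hat M\ne M^*)\ge\frac1{100}\min\{1,\ p^{s/3}\exp(-C_q\,nI)\}.$$

The proof places six data sets on a circle. Each neighboring pair is distributed like a true model followed by a wrong model with a favorable sample. A score cannot increase all the way around a circle, so at least one pair is ranked incorrectly.

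The two lemmas together determine the sample size.

**Theorem 2.3.** *Suppose $p\ge\max(n,s^3)$ and $0<\alpha\le1/200$. Put*
$$n^*=\{s\log p+\log(1/\alpha)\}\,\min\Big\{\frac{b}{a\Delta^2},\ \frac{b^2}{\Delta^4}\Big\}.$$

1. *If $n\ge Cn^*$, then $\sup_{\mathcal P}P(\hat M_{CV}\neq M^*)\le\alpha$.*
2. *If $n\le c_qn^*$, then $\sup_{\mathcal P}P(\hat M\ne M^*)>\alpha$ for every criterion-based procedure $\hat M$.*

The theorem follows from Lemmas 2.1 and 2.2, since $\log\{1/(100\alpha)\}\ge\frac18\log(1/\alpha)$. In particular, $\hat M_{CV}$ is uniformly selection consistent for $p>n$ whenever $nI/(s\log p)\to\infty$.

The restriction to criteria is essential. For vectors $\beta,\tilde\beta$ with at most $s$ nonzero entries, let
$$T_n(\beta,\tilde\beta)=\frac1n\sum_{i=1}^n\operatorname{sign}(x_i^\top\beta-x_i^\top\tilde\beta)\,(1\{y_i\le x_i^\top\beta\}-q).$$
Let $\tilde M$ be the support of a sparsest $\beta$ satisfying $\sup_{\tilde\beta}T_n(\beta,\tilde\beta)\le\Delta/2$, or the empty set if there is none. This is a sparse version of regression depth (Rousseeuw and Hubert, 1999). It uses the covariates of two models at once, and we include it only as a benchmark.

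**Proposition 2.4.** *Under (C2) and (C3), $P(\tilde M\ne M^*)\le Cd^{\,6s}\exp(-cn\Delta^2)$.*

Thus, in the setting of Theorem 2.3, scoring models separately multiplies the required sample size by a factor of order at least $\min\{b/a,\ b^2/\Delta^2\}$.

## 3. Model selection under a general loss

We now drop the density condition and allow any integrated loss. The construction set is held fixed, and $n$ denotes the size of the validation set.

Let $\mathcal Y\subset\mathbb R$ be a closed set with at least two points. A *problem* consists of a distribution of $(x,y)$ on $[0,1]\times\mathcal Y$ and measurable candidates $g_1,\dots,g_K:[0,1]\to\mathcal Y$, with $K\ge2$. We require that one candidate be a conditional $q$-quantile. Atoms are allowed: $u$ is a $q$-quantile of $F$ if $F(u-)\le q\le F(u)$.

A criterion is now any measurable function
$$S\big(j,\{(x_i,g_j(x_i),y_i)\}_{i\le n}\big).$$
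It may use all the covariate information, but not the predictions of the other candidates. Its minimizer is denoted by $\hat\jmath$.

Let $w(F,v)\in[0,\infty)$ be any measurable loss for predicting $v\in\mathcal Y$ when the conditional distribution is $F$. The worst-case risk of $S$ is
$$R_w(S)=\sup_{\text{problems}}E\int w\{F(\cdot\mid x),g_{\hat\jmath}(x)\}\,dP(x).$$

Let $\mathcal G$ be the set of nondecreasing functions $G:\mathbb R\to[0,1]$. Each $G$ defines a transformed check-loss criterion
$$S_G=\frac1n\sum_{i=1}^n\rho_q\{G(y_i)-G(g_j(x_i))\}.$$
Its excess risk at $(F,v)$ is
$$e_G(F,v)=\int\big[\rho_q\{G(y)-G(v)\}-\rho_q\{G(y)-G(u)\}\big]\,dF(y),$$
where $u$ is any $q$-quantile of $F$. Define
$$\omega(\epsilon)=\sup\Big\{\int w\,d\mu:\ \sup_{G\in\mathcal G}\int e_G\,d\mu\le\epsilon\Big\},\qquad \epsilon_n=\min\{1,\sqrt{(\log K)/n}\},$$
where $\mu$ ranges over finitely supported distributions of pairs $(F,v)$. The constraint bounds the height of the excess-score Murphy diagram of Ehm et al. (2016). The use of a modulus of continuity follows Donoho and Liu (1991).

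Lemmas 3.1 and 3.2 show that this modulus gives the best attainable risk.

**Lemma 3.1.** *There is a $G\in\mathcal G$, depending only on $w,\mathcal Y,q$ and $\epsilon_n$, such that $R_w(S_G)\le3\,\omega(\epsilon_n)$.*

**Lemma 3.2.** *Every criterion satisfies $R_w(S)\ge\bar q^{\,2}\omega(\epsilon_n)/8000$.*

Combining them gives our second main result.

**Theorem 3.3.** *In the setting of this section, for every $\mathcal Y$, $w$, $n$ and $K\ge2$ there is a nondecreasing $G$ such that*
$$R_w(S_G)\le\frac{24000}{\bar q^{\,2}}\,\inf_SR_w(S),$$
*where the infimum is over all criteria. Both risks are of order $\omega(\epsilon_n)$, with constants depending only on $q$.*

## 4. Examples

*Heteroscedastic errors.* Fix $p=2$, $s=1$, $a=1/2$ and $\Delta$. For any $n$, take $b$ large in Lemma 2.2. Every criterion then selects the wrong model with probability at least $1/100$ under some distribution. Hence no criterion is uniformly consistent without a bound on $b/a$. The error in Proposition 2.4 tends to zero exponentially, uniformly in $b$.

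*Vanishing densities.* Take $a=0$, $b=2$ and $p\ge\max(n,s^3)$, with $s\log p/n$ small. The smallest separation that a criterion can resolve has order $(s\log p/n)^{1/4}$. Sign comparisons resolve order $(s\log p/n)^{1/2}$.

*Ordinal responses.* In Section 3, let $\mathcal Y=\{0,\dots,m\}$, and let $w(F,v)$ be the distance from $q$ to $[F(v-),F(v)]$. If $G(k)=k/m$, then $w\le me_G$, so $\omega(\epsilon)\le\min(1,m\epsilon)$.

Conversely, let $\mu$ be uniform on the pairs $(\delta_{k-1},k)$, $k=1,\dots,m$, where $\delta_t$ is the point mass at $t$. Then $\int w\,d\mu=1-q$ and $\int e_G\,d\mu\le1/m$ for every $G$. By (A.5) below, $\omega(\epsilon)\ge(1-q)\min(1,m\epsilon)$. The best criterion therefore has risk of order
$$\min\{1,\ m\sqrt{(\log K)/n}\},$$
and the ordinary check loss attains it.

## 5. Discussion

In the two settings studied here, the check loss, possibly on a transformed scale, is optimal among criteria up to constants. Any larger worst-case gain requires sharing information between models. Pairwise comparisons do this. So do weights or penalties estimated from all $p$ covariates, which Lemma 2.2 does not cover.

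The lower bounds are worst-case statements and do not conflict with consistency at a fixed distribution. In our least favorable distributions, the error law depends on variables that are irrelevant to the target quantile, and the design is ill-conditioned when $s>1$. The constants are not sharp. It remains open whether Theorem 3.3 holds for every loss when the distributions are restricted by (C1).

## Appendix A. Proofs

### A.1. Proof of Lemma 2.1

The bound exceeds one if $nI<100s$, so assume $nI\ge100s$. Put $g^*(x)=x^\top\beta_q$. For a fixed $g$ with values in $[0,1]$, let
$$W=\rho_q\{y-g(x)\}-\rho_q\{y-g^*(x)\},\qquad \mathcal E(g)=EW=E\int_{g^*(x)}^{g(x)}\{F(t\mid x)-q\}\,dt .$$
We have $|W|\le|g-g^*|\le1$. Condition (C1) and Jensen's inequality give
$$\mathcal E(g)\ge L(g)^2/(2b),\qquad EW^2\le\min\{1,2\mathcal E(g)/a\}.$$
Truncation does not change $L$. Hence (C3) gives $\mathcal E(\hat g_M)\ge4\lambda$ for every under-specified $M$.

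Put $e=\max\{\mathcal E(g),\lambda\}$, and let $\bar W$ be an average over $N\ge n/3$ independent observations. Bernstein's inequality yields
$$P\{|\bar W-\mathcal E(g)|>e/4\}\le2\exp\Big\{-\frac{Ne^2}{48\min(1,2e/a)}\Big\}\le2\exp(-nI/10^4). \tag{A.1}$$
The last step uses $\max(\lambda^2,a\lambda/2)\ge I/64$.

Each set $H$ of at most $s$ construction observations determines a truncated minimum-norm least squares fit $g_H$ on $M^*$. Apply (A.1) to every $g_H$, using the construction observations outside $H$. Apply it also to every $\hat g_M$, using $\mathcal V$. There are at most $2d^s$ applications, so all the deviation bounds hold with the stated probability. Work on this event.

We have $\hat g_{M^*}=g_H$ for some $H$. Since $y\in[0,1]$, truncation cannot increase the loss. The sum of $W$ over the construction set is therefore nonpositive for this fit. Its average outside $H$ is at most $3s/n\le\lambda/4$, because $I\le4\lambda$. The deviation bound then gives $\mathcal E(\hat g_{M^*})\le\lambda/2$.

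On the validation set it follows that:

- $\bar W\ge-\lambda/4$ for every model;
- $\bar W\le3\lambda/4$ for $M^*$;
- $\bar W\ge3\lambda$ for every under-specified model.

Thus $M^*$ is within the tolerance and no under-specified model is. Every remaining competitor is larger than $M^*$. If $|M^*|=s$, there are no remaining competitors. ∎

### A.2. A lower bound from cycles

A *walk* is a list $(z_1,\dots,z_k)$ of real numbers, with $k\in\{1,2,3\}$, together with a response $y$. Its *edges* are the $k$ triples $(z_i,z_{i+1},y)$, with indices taken modulo $k$. A finite measure on walks induces a measure on edges by counting each edge once. We call the normalized edge measure a *cyclic law*.

Every cyclic law has the following property:
$$\text{there is }(z_0,\dots,z_5,y)\text{ such that }(z_r,z_{r+1},y)\text{ has this law for each }r\bmod6. \tag{A.2}$$
To see this, draw a walk with probability proportional to its weight times its length. Start at a uniformly chosen position and take six steps.

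A *configuration* is a random vector $(\tau,u,v,y)$ with three properties.

1. The law of $(u,v,y)$ is cyclic.
2. The variable $u$ is a function of the *type* $\tau$, and is a $q$-quantile of the conditional law $F_\tau$ of $y$ given $\tau$.
3. The law of $(\tau,v,y)$ has a density $\ell$ with respect to $P_0=P_\tau P_{v\mid\tau}P_{y\mid\tau}$.

Its *dependence* is $\iota=E_0\ell^2-1$.

Given a configuration, integers $s\ge1$ and $K\ge2$, and $J\in\{1,\dots,K\}^s$, define a distribution $P_J$ as follows. Draw $\tau$. Given $\tau$, draw $y\sim F_\tau$ and $v_1,\dots,v_K\sim P_{v\mid\tau}$ independently. Independently of these, draw $B$ uniformly from $\{1,\dots,s\}$, and draw two independent vectors
$$Z,Z'\sim N\{0,\sigma^2(\mathrm{Id}_s-\mathbf 1\mathbf 1^\top/s)\}.$$
The covariates form $s$ consecutive blocks of size $K$:
$$x_{k,j}=\begin{cases}Z_k+u\,1\{B=k\},&j=J_k,\\ Z'_k+v_j\,1\{B=k\},&j\ne J_k.\end{cases}$$
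Put $M_J=\{(k,J_k):k\le s\}$. The entries of $Z$ sum to zero, so the covariates in $M_J$ sum to $u$. When $s=1$, both $Z$ and $Z'$ vanish.

**Lemma A.1.** *For any criterion, let $A_J$ be the event that some model $M_{J'}$ is ranked ahead of $M_J$. Then*
$$K^{-s}\sum_JP_J^n(A_J)\ge\frac1{36}\Big(1+\frac{e^{n\iota/s}-1}{K-1}\Big)^{-s}.$$

*Proof.* Condition on any external randomness. Let $J$ be uniform, and let $J'$ be uniform among the vectors that differ from $J$ in every coordinate. The pair $(J,J')$ is exchangeable.

Let $P_{J,J'}$ have density $\ell(\tau,v_{J'_B},y)$ with respect to $P_J$, on the space that includes the latent variables. Under this law,
$$(x_{M_J},\,x_{M_{J'}},\,y)\ \overset d=\ (Z+u\mathbf e_B,\ Z'+v\mathbf e_B,\ y).$$
Here $\mathbf e_B$ is a coordinate vector, and $(u,v,y)$ has the cyclic law and is independent of $(B,Z,Z')$.

For each of the $n$ observations, independently draw a vector as in (A.2) and a copy of $(B,Z,Z')$. Form six labeled data sets with the same responses:

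- for even $r$, the label is $M_J$ and the rows are $Z+z_r\mathbf e_B$;
- for odd $r$, the label is $M_{J'}$ and the rows are $Z'+z_r\mathbf e_B$.

By exchangeability, all six consecutive pairs of labeled data sets have the same law. The criterion and its tie-breaking order cannot rank each data set ahead of its successor. Therefore
$$E_{J,J'}\,P^n_{J,J'}(A_J)\ge1/6. \tag{A.3}$$

We return to $P_J$ by the second-moment method (see Ingster and Suslina, 2003). Let $\Lambda_J=E_{J'}(dP^n_{J,J'}/dP^n_J)$. Under $P_J$, the variables $\ell(\tau,v_j,y)$, $j\le K$, are conditionally independent with mean one given $(\tau,y)$. Hence, if $J'$ and $J''$ agree in $H$ coordinates,
$$E_{P_J}\{\ell(\tau,v_{J'_B},y)\,\ell(\tau,v_{J''_B},y)\}=1+\iota H/s .$$
For independent $J',J''$ given $J$, the variable $H$ is binomial with parameters $s$ and $1/(K-1)$. Thus
$$E\Lambda_J^2\le Ee^{n\iota H/s}=\Big(1+\frac{e^{n\iota/s}-1}{K-1}\Big)^s .$$
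The left side of (A.3) equals $E_JE_{P_J^n}(\Lambda_J1_{A_J})$. The Cauchy–Schwarz inequality completes the proof. ∎

### A.3. Proof of Lemma 2.2

**Step 1: parameters.** Put
$$m_0=\Delta/\sqrt I=\min\{\sqrt{b/a},\,b/\Delta\}\ge2,\qquad m=\max\{2,\lfloor\bar qm_0/200\rfloor\},$$
$$D=25\Delta,\qquad h=D/b,\qquad r=(m+1)h,\qquad t_k=q+kh\quad(0\le k\le m+1).$$
Then $\bar qm_0/400\le m\le m_0$. If $m=2$, then $r=75\Delta/b\le\bar q/8$. Otherwise $r\le2mh\le\bar q/4$. Using $am_0^2\le b$, we also obtain
$$ar\le50\sqrt I\le25\Delta,\qquad D/m\le10^4\sqrt I/\bar q .$$

For $|\gamma|\le\bar q/4$, let $\Phi_\gamma$ be the distribution function with density
$$\frac{q+\gamma}{q}\ \text{ on }[0,q),\qquad a\ \text{ on }[q,q+r],\qquad\frac{1-q-\gamma-ar}{1-q-r}\ \text{ on }(q+r,1].$$
For $1\le j\le m$, let $H_j$ have density
$$\frac q{t_j}\ \text{ on }[0,t_j),\qquad b\ \text{ on }[t_j,t_{j+1}],\qquad\frac{1-q-D}{1-t_{j+1}}\ \text{ on }(t_{j+1},1].$$
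The outer pieces all lie in $[5/8,5/3]$, so these densities satisfy (C1). The family $\Phi_\gamma$ is affine in $\gamma$, and
$$\Phi_\gamma(t_k)=q+\gamma+akh,\qquad H_j(t_j)=q,\qquad H_j(t_{j+1})=q+D .$$

**Step 2: a configuration.** Take the following walks, with $j=1,\dots,m$ in the first three rows.

| Walk | Weight | Law of $y$ |
|---|---|---|
| $(t_j,t_{j+1})$ | $1$ | $H_j$ |
| $(t_0,t_{j+1},t_j)$ | $1$ | $\Phi_\gamma,\ \gamma=-D-a(j+1)h$ |
| $(t_0,t_j)$ | $1$ | $\Phi_\gamma,\ \gamma=D-a(j-1)h$ |
| $(t_0,t_k)$, for $k=1$ and $k=m+1$ | $m$ each | $\Phi_\gamma,\ \gamma=-akh$ |
| $(t_0)$ | $m$ | $\Phi_\gamma,\ \gamma=2ar+ah$ |

Every parameter satisfies $|\gamma|\le75\Delta\le\bar q/4$. The total edge mass is $12m$. Let $(u,v,y)$ have the resulting cyclic law. Set $\tau=(u,v)$ if $u\neq t_0$, and $\tau=*$ if $u=t_0$.

We check that $F_\tau(u)=q$ for every type.

- Type $(t_j,t_{j+1})$ occurs only in row 1, where the value is $q$.
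- Type $(t_{j+1},t_j)$, with $j\ge1$, receives $q+D$ from row 1 and $q-D$ from row 2, with equal weights.
- Type $(t_k,t_0)$ receives $q-D-ah$ from row 2 and $q+D+ah$ from row 3, with equal weights, when $k\le m$. Any contribution from row 4 has value $q$.
- For type $*$, the weighted sum of the parameters is $-mar-m(ah+ar)+m(2ar+ah)=0$. Hence $F_*=\Phi_0$ and $F_*(t_0)=q$.

Except on type $*$, the variable $v$ is determined by $\tau$. Given $\tau=*$ and $v=t_k$, the response has law $\Phi_{\gamma_k}$, where
$$\gamma_0=2ar+ah,\qquad\gamma_1=\frac{D-mah}{m+1},\qquad\gamma_{m+1}=-ar-\frac D{m+1},$$
and $\gamma_k=-a(2k-1)h/2$ for $2\le k\le m$. The terms $\pm D$ have canceled at every interior point, and $|\gamma_k|\le3ar+D/m$ for all $k$. Therefore
$$\iota\le\max_k\chi^2(\Phi_{\gamma_k}\,\|\,\Phi_0)=\max_k\gamma_k^2\Big(\frac1q+\frac1{1-q-ar}\Big)\le C_qI .$$

**Step 3: the conditions hold.** Form $P_J$ with $K=\lfloor p/s\rfloor\ge2$, and let any unused covariates be independent noise. The sum over $M_J$ equals $u$. When $u\ne t_0$, the sum over any disjoint model $M_{J'}$ equals the second coordinate of $\tau$. Thus $x$ determines $\tau$, and $F(\cdot\mid x)=F_\tau$. Conditions (C1) and (C2) follow, with $M^*=M_J$.

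For (C3), let $g$ be any measurable function that omits one variable of $M_J$. The other $s-1$ variables of $M_J$ consist of a nonsingular Gaussian vector of scale $\sigma$ plus a shift of length at most one. Removing this shift changes their conditional law by $o(1)$ in total variation as $\sigma\to\infty$. Consequently, uniformly in $g$,
$$L(g)\ge E|F_\tau(\tilde g)-q|-o(1),$$
where $\tilde g$ is a function of $v_1,\dots,v_K$ and of noise independent of $(\tau,v_1,\dots,v_K)$.

Fix $2\le j\le m$. The types $(t_{j-1},t_j)$ and $(t_{j+1},t_j)$ have probabilities $1/(12m)$ and $2/(12m)$. On both, all the $v$'s equal $t_j$, so $\tilde g$ has the same conditional law. A value $\tilde g\ge t_j$ has error at least $D$ on the first type. A value $\tilde g\le t_j$ has error at least $D/2$ on the second. Hence
$$E|F_\tau(\tilde g)-q|\ge\frac{(m-1)D}{12m}\ge\frac D{24}>\Delta .$$
Condition (C3) therefore holds for sufficiently large $\sigma$.

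**Step 4: conclusion.** A criterion-based procedure cannot select $M_J$ on $A_J$. Put $\xi_0=\log\{1+(K-1)/s\}$. If $s=1$, then $\xi_0=\log p$. If $s\ge2$, then
$$e^{\xi_0}\ge(K+1)/s\ge p/s^2\ge p^{1/3}.$$
The function $\xi\mapsto\log\{1+(e^\xi-1)/(K-1)\}$ has derivative in $(0,1]$ and is at most $1/s$ at $\xi_0$. Lemma A.1 now gives, for some $J$,
$$P_J^n(A_J)\ge\frac1{36e}\exp\{-(n\iota-s\xi_0)_+\}\ge\frac1{100}\min\{1,p^{s/3}e^{-C_qnI}\}.\qquad∎$$

### A.4. Proof of Proposition 2.4

Let $T=ET_n$. Then $T(\beta_q,\tilde\beta)=0$ for all $\tilde\beta$, and $T(\beta,\beta_q)=L(x^\top\beta)$. Suppose $\sup|T_n-T|<\Delta/2$. Then $\beta_q$ is feasible, and (C3) shows that every feasible support contains $M^*$. Thus $\tilde M=M^*$.

The statistic $T_n$ is a linear combination of four empirical probabilities, with coefficients of absolute value at most one. Each event is an intersection of at most two halfspaces. By Sauer's lemma, each class of events has shatter coefficient
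$$\Pi\le(p+1)^{2s}(n+1)^{3s+1}\le d^{6s}.$$
The Vapnik–Chervonenkis inequality states that $P(\sup|P_n-P|>t)\le8\Pi e^{-nt^2/32}$ (Devroye et al., 1996, Theorem 12.5). Apply it to each class with $t=\Delta/10$. ∎

### A.5. Proof of Lemma 3.1

Call $\zeta\in\{0,1\}$ a *mark* for $(u,y)$ if $1\{y<u\}\le\zeta\le1\{y\le u\}$. A number $u$ is a $q$-quantile exactly when some possibly randomized mark has mean $q$. For any mark,
$$\rho_q\{G(y)-G(u)\}=(\zeta-q)\{G(u)-G(y)\}.$$
Put $A=\{\zeta=0,\,y<v\}\cup\{\zeta=1,\,y>v\}$. A mark for $(v,y)$ is given by $\zeta$ outside $A$ and by $1-\zeta$ on $A$. Taking $E\zeta=q$ and subtracting the two losses gives
$$e_G(F,v)=E\big[1_A\{G(y\vee v)-G(y\wedge v)\}\big]\in[0,1]. \tag{A.4}$$
In particular, every quantile minimizes the expected loss, so $e_G$ does not depend on the choice of $u$. Mixing $\mu$ with a pair in which $v$ is a quantile of $F$ shows that
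$$\omega(t\epsilon)\ge t\,\omega(\epsilon),\qquad0<t\le1. \tag{A.5}$$

We may assume $\omega(\epsilon_n)<\infty$. Define
$$\varphi(G,\mu)=\int\{\omega(\epsilon_n)(1+e_G/\epsilon_n)-w\}\,d\mu .$$
By (A.5) and the monotonicity of $\omega$, we have $\sup_G\varphi(G,\mu)\ge0$ for every finitely supported $\mu$.

The set $\mathcal G$ is convex and compact under pointwise convergence. For any finite measure $\nu$, the map $G\mapsto\int G\,d\nu$ is continuous on $\mathcal G$. Indeed, partition the line into finitely many points and open intervals, with each interval of mass at most $\eta$. Replacing $G$ by one of its values on each interval changes the integral by at most $\eta$, uniformly in $G$.

By (A.4), $\varphi$ is therefore continuous in $G$, and it is affine in each argument. For such a function on convex sets, the first of which is compact, the minimax theorem gives $\max_G\inf_\mu\varphi=\inf_\mu\max_G\varphi$ (Fan, 1953). Hence a single $G$ satisfies
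$$w(F,v)\le\omega(\epsilon_n)\{1+e_G(F,v)/\epsilon_n\}\quad\text{for all }(F,v). \tag{A.6}$$

Let $\mathcal E_j=Ee_G\{F(\cdot\mid x),g_j(x)\}$, and let $\bar W_j$ be the difference between the $S_G$ scores of $g_j$ and the true candidate. Then $\bar W_j$ averages independent variables in $[-1,1]$ with mean $\mathcal E_j$, and $\bar W_{\hat\jmath}\le0$. Hoeffding's lemma gives
$$E\mathcal E_{\hat\jmath}\le E\max_j(\mathcal E_j-\bar W_j)\le\sqrt{2(\log K)/n}.$$
Also $\mathcal E_{\hat\jmath}\le1$, so $E\mathcal E_{\hat\jmath}\le\sqrt2\,\epsilon_n$. Integrating (A.6) proves the lemma. ∎

### A.6. Proof of Lemma 3.2

Put $\epsilon=\bar q\epsilon_n/3$. Take any finitely supported $\mu$ with $\sup_G\int e_G\,d\mu\le\epsilon$. We embed $\mu$ in a configuration of small dependence.

Every edge $(u,v,y)$ below carries a mark $\zeta$ for $(u,y)$. Write $\langle u,v\rangle$ for the point mass at $(u,v)$. The *imbalance* of a measure on marked edges is the signed measure obtained by integrating $(\zeta-q)\langle u,v\rangle$. If the imbalance is zero, then $u$ is a conditional $q$-quantile given $(u,v)$. Let $\partial$ be the linear map defined by $\partial\langle u,v\rangle=\delta_v-\delta_u$.

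**Step 1: close the given edges.** Draw $(F,v)\sim\mu$, and let $u\in\mathcal Y$ be the smallest $q$-quantile of $F$. Draw $y\sim F$ and a mark $\zeta$ with conditional mean $q$. Call these edges *primary*. They have total mass one. All edges added below are *secondary*.

Close each primary edge into a walk with the same response:

- outside the event $A$ of Section A.5, add $v\to u$ with mark $\zeta$;
- on $A$, add $v\to y$ with mark $1-\zeta$, and $y\to u$ with mark $\zeta$.

The added mass is at most two. Applying $\partial$ to its imbalance gives
$$E\big[(\zeta-q)(\delta_u-\delta_v)+1_A(1-2\zeta)(\delta_y-\delta_v)\big]=\nu_--\nu_+,$$
where $\nu_-=E(1_A\delta_{y\wedge v})$ and $\nu_+=E(1_A\delta_{y\vee v})$. Taking $G=1\{\cdot>\theta\}$ in (A.4) yields
$$\nu_-(-\infty,\theta]-\nu_+(-\infty,\theta]\le\epsilon\quad\text{for all }\theta. \tag{A.7}$$

**Step 2: move the boundary to two points.** Choose $z_-<z_+$ in $\mathcal Y$ so that $[z_-,z_+]$ contains all primary values of $u$ and $v$. On $A$, the response lies between $u$ and $v$, so this interval supports $\nu_-$ and $\nu_+$.

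By (A.7), $\nu_++\epsilon\delta_{z_-}$ is stochastically smaller than $\nu_-+\epsilon\delta_{z_+}$. Their quantile coupling is a measure of mass at most two on pairs $z\le z'$. With this measure as weight, add the walks $(z,z')$ with response $z$. Give $z\to z'$ mark $0$ and $z'\to z$ mark $1$. Under $\partial$, the imbalance of such a walk becomes $\delta_z-\delta_{z'}$.

The secondary edges now have mass at most six. Their imbalance $\Gamma$ has total variation at most six, and
$$\partial\Gamma=\epsilon(\delta_{z_-}-\delta_{z_+}).$$

**Step 3: cancel the imbalance.** Any walk in $[z_-,z_+]$ may be given response $z_-$ with all marks one, or response $z_+$ with all marks zero. We can therefore put a common imbalance $\gamma$, of either sign, on all its edges. This costs mass at most $|\gamma|/\bar q$ per edge.

Using the positive and negative parts of $\Gamma$, add the walks $(z_-,z,z')$ with imbalance $-\Gamma(dz,dz')$. Also add the walks $(z_-,z')$ with imbalance $\Gamma(dz,dz')$. The added mass is at most $30/\bar q$. The contributions on $(z,z')$ and $(z',z_-)$ cancel. The secondary imbalance becomes
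$$\int\{\langle z_-,z'\rangle-\langle z_-,z\rangle\}\,d\Gamma=\delta_{z_-}\otimes\partial\Gamma=\epsilon\{\langle z_-,z_-\rangle-\langle z_-,z_+\rangle\}. \tag{A.8}$$

**Step 4: assign types.** Add the walks $(z_-)$ and $(z_-,z_+)$, each with weight one. On each, let $(y,\zeta)$ equal $(z_-,1)$ with probability $q$ and $(z_+,0)$ otherwise. This adds mass three and no imbalance. Assign the following portions of these new edges to a type $*$.

| Edge | Mass with $y=z_-$ | Mass with $y=z_+$ |
|---|---|---|
| $z_-\to z_-$ | $q/2+\epsilon$ | $(1-q)/2-\epsilon$ |
| $z_-\to z_+$ | $q/2-\epsilon$ | $(1-q)/2+\epsilon$ |

These portions are available because $\epsilon\le\bar q/2$. They carry exactly the imbalance (A.8), so the remaining secondary edges have imbalance zero. Give each remaining secondary edge the type $(u,v)$, and give each primary edge the separate type $(F,v)$.

On type $*$ we have $u=z_-$ and $P(y=z_-)=q$. Thus $u$ is a conditional quantile on every type, and normalization produces a configuration. Only on type $*$ is $v$ not determined by $\tau$. The table gives
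$$\iota\le\frac{4\epsilon^2}{q(1-q)}\le\frac{\log K}n .$$
The total mass before normalization is at most $10+30/\bar q\le35/\bar q$. Hence
$$Ew(F_\tau,v)\ge\frac{\bar q}{35}\int w\,d\mu . \tag{A.9}$$

**Step 5: hide the types.** We use a birthday argument, as in Bousquet et al. (2019). Take $s=1$ in Section A.2, and choose $J$ uniformly. Let $x$ be uniform on $[0,1]$, divided into $N$ equal cells. For each cell, independently draw a type and $K$ covariate values from $P_J$. On that cell, use $F_\tau$ as the response distribution and the $K$ values as $g_1,\dots,g_K$. Almost every realization is a problem with true candidate $g_J$.

With probability at least $1-n^2/N$, the sampled covariates fall in distinct cells. Given such covariates, and averaging over the cells' contents, the predictions and responses form an independent sample from $P_J$. Lemma A.1 and $e^{n\iota}\le K$ then give $P(\hat\jmath\ne J)\ge1/72$.

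As $N\to\infty$, the integrated loss of each of the other $K-1$ candidates tends to $Ew(F_\tau,v)$, by the law of large numbers. A supremum over problems is at least this average risk. Thus (A.9) implies
$$R_w(S)\ge\frac{\bar q}{72\cdot35}\int w\,d\mu .$$
Take the supremum over $\mu$ and apply (A.5). This gives $R_w(S)\ge\bar q^{\,2}\omega(\epsilon_n)/7560$. ∎
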